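# The Optimal Convergence Factor of Subsampled Hessian-free Newton Methods on Gaussian Data with Inverse-Wishart Covariance

Claude

*Autonomous unpublished manuscript*

**Keywords:** Subsampled Hessian, Lower bounds, Hessian-vector products, Conjugate gradient.

## Abstract

A subsampled Newton method alternates cheap products on a subset of the data with accesses to the whole set. We determine how fast any such method can converge for regularized least squares on Gaussian data with an unknown inverse-Wishart covariance. The dimensions grow proportionally, the sampling rate stays away from 0 and 1, and the number of subset accesses per iteration is bounded. The total number of products is sublinear in the dimension. Under these assumptions we give the optimal convergence factor in closed form. The lower bound allows arbitrary search directions, randomization, and subsets that are redrawn or chosen adaptively at each iteration. A method that knows the parameters of the distribution attains it with one fixed subset and a two-dimensional subproblem per iteration. The formula gives the largest saving in data accesses that such methods can achieve on these data, and identifies settings in which no saving is possible.

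## 1 Introduction

Let the rows of $X\in\mathbb R^{l\times n}$ be training instances $x_1,\dots,x_l$, and let $y$ contain their labels. We consider
$$f(w)=\tfrac12w^THw-b^Tw,\qquad H=\lambda I+X^TX,\qquad b=X^Ty+b_0, \tag{1}$$
where $y$ and $b_0$ are fixed known vectors. For $b_0=0$ and $\lambda=l/(2C)$, minimizing $f$ is equivalent to minimizing $\frac12w^Tw+\frac Cl\sum_i(y_i-w^Tx_i)^2$.

Byrd et al. [2011] and Martens [2010] obtain a direction $d_k$ by applying the conjugate gradient (CG) method to the Hessian of a subset $S_k$. Wang et al. [2015] observe that one access to the data can multiply the full Hessian by more than one vector. They therefore minimize the full quadratic model over $d_k$ and a second direction $\bar d_k$. Their work raises three questions.

1. They take $\bar d_k=d_{k-1}$, so that two subsets contribute to a step. How much more could better directions, more directions, or better subsets achieve?
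2. How many CG steps should be taken? They leave this issue open.
3. On one of their data sets the full Hessian remains faster. Could some further improvement always remove such exceptions?

We answer these questions for Gaussian instances whose inverse covariance is a Wishart matrix with $n+\Delta$ degrees of freedom. The numbers $n,l,\Delta$ grow proportionally, and methods use $o(n)$ products in total. Suppose an iteration makes a bounded number $t$ of accesses to a fraction $p\in(0,1)$ of the data, followed by one full access. We show that the best possible factor per iteration for $f-f^*$ is
$$\rho(p,t)=1-(1-q)\sum_{i=0}^{t}(qh)^i,\qquad h=\frac{p(1+\tau)}{1+p\tau},\qquad \tau=\frac l\Delta . \tag{2}$$
Here $q$ is the usual CG factor, defined in (3). As a consequence, the number of data accesses can be reduced by a factor of at most about $0.319\sqrt\tau$ for large $\tau$, whatever the regularization and the ratio $n/l$. If $t\ge1+2\tau$, no sampling rate gives any reduction.

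Section 2 defines the methods and the data. Section 3 presents a method that attains (2) and discusses earlier work. The lower and upper bounds are proved in Section 4. Section 5 transfers the lower bound to logistic regression and l2-loss SVM on related data. Section 6 studies the selection of $p$ and $t$.

## 2 Hessian-free Methods and the Data Model

### 2.1 The Class of Methods

We write $P_U$ for the orthogonal projector onto a subspace $U$. For $S\subset\{1,\dots,l\}$, let $\mathbb R^S$ be the corresponding coordinate subspace and $P_S$ its projector.

In an **access to $S$**, a method submits some vectors $v\in\mathbb R^n$ and receives $P_SXv$. It then submits some vectors $u\in\mathbb R^S$ and receives $X^Tu$. This suffices to evaluate function values, gradients and Hessian-vector products of any linear model on $S$. A **full access** has $S=\{1,\dots,l\}$.

A method begins by obtaining $X^Tu$ for some vectors $u$ whose span contains $y$, so it knows $b$. At iteration $k=0,1,\dots$, it

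1. selects a subset $S_k$ of size $p_kl$;
2. makes $t_k$ accesses to $S_k$;
3. makes one full access and outputs $w_{k+1}$.

Every choice, including $S_k$ and $t_k$, may be any measurable function of earlier answers and independent random numbers. Memory and arithmetic are unrestricted. We call a method **admissible** if
$$p_{\min}\le p_k\le1-p_{\min},\qquad t_k\le\bar t,$$
and if the number of iterations and the total number of submitted vectors are at most $Q$. Here $p_{\min}>0$ and $\bar t$ are arbitrary constants, and $Q=o(n)$.

For problem (1), both algorithms in Wang et al. [2015] have this form with $\bar t=\mathrm{CG}_{\max}$. Indeed, $Hd_k$ and $H\bar d_k$ determine the next gradient and all values needed in the line search. Damping and quasi-Newton corrections are also covered. A method that changes its subset between two full accesses is covered only by taking $S_k$ to be the union of those subsets.

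### 2.2 The Data

Let $Y\in\mathbb R^{(n+\Delta)\times n}$ have independent standard Gaussian entries. Given $\Sigma=(Y^TY)^{-1}$, the instances are independent $N(0,\Sigma)$ vectors. The method does not see $\Sigma$. We fix $\lambda>0$ and the positive ratios
$$\alpha=n/\Delta,\qquad\tau=l/\Delta,$$
and let $\Delta\to\infty$. Define $\nu_1=\alpha(1+\tau)$, $\nu_2=\tau(1+\alpha)$, and
$$\kappa=\frac{\lambda+(\sqrt{\nu_1}+\sqrt{\nu_2})^2}{\lambda+(\sqrt{\nu_1}-\sqrt{\nu_2})^2},\qquad q=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2. \tag{3}$$

Two facts explain these parameters, although the proofs do not use them. First, $(\sqrt{\nu_1}\pm\sqrt{\nu_2})^2$ are the edges of the limiting nonzero spectrum of $X^TX$ [Wachter, 1980]. Second, the effective rank $(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$ is about $n\Delta/(n+\Delta)$. A small $\Delta/n$ thus means strongly correlated features, and a large one means nearly isotropic data.

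Let $\theta$ be the root in $(0,\min(1,\nu_1/\nu_2))$ of
$$\lambda\theta=(1-\theta)(\nu_1-\nu_2\theta). \tag{4}$$
Then $\lambda+(\sqrt{\nu_1}\pm\sqrt{\nu_2})^2=(\sqrt{\nu_1}\pm\theta\sqrt{\nu_2})^2/\theta$, so $q=\nu_2\theta^2/\nu_1$. With $\chi=(1+\alpha)\theta^2/\alpha$, we have
$$q=\chi\frac{\tau}{1+\tau},\qquad qh=\chi\frac{p\tau}{1+p\tau}. \tag{5}$$

## 3 A Two-Direction Method

The method keeps three subspaces. The space $V_1\subset\mathbb R^n$ contains the vectors already multiplied by the subset, and $V_2\subset V_1$ those multiplied by all data. The space $U\subset\mathbb R^l$ contains the vectors $u$ for which $X^Tu$ is known. Define
$$K=I+X^TP_UX,\qquad \|w\|_K^2=w^TKw,$$
and let $K_j$ be the symmetric matrix with
$$w^TK_jw=\min_{v\in V_j}\|w-v\|_K^2,\qquad j=1,2. \tag{6}$$
For a sampling rate $p$, put $(\sigma_0,\sigma_1,\sigma_2)=(0,p\tau,\tau)$ and
$$\Omega_j=\frac{1+(1-\theta)\tau}{1+(1-\theta)\sigma_j},\qquad\omega_j=\Omega_{j-1}-\Omega_j>0 .$$
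Our substitute for the Hessian is
$$M=(\lambda-1)I+K+\omega_1K_1+\omega_2K_2\succeq\lambda I. \tag{7}$$
The last two terms damp the directions whose curvature has not yet been measured. Since $M$ is a multiple of $I$ plus a known low-rank matrix, applying $M^{-1}$ needs no data access. We will always have $XV_2\subset U$, and hence
$$Mv=Hv\qquad\text{for }v\in V_2. \tag{8}$$

**Algorithm 1.** Given $S$ with $|S|=pl$, its complement $T$, and $t\ge0$, set $w_0=0$, $V_1=V_2=\{0\}$ and $U=\operatorname{span}\{P_Sy,P_Ty\}$. The matrices $K$ and $M$ always refer to the current subspaces. For $k=0,1,\dots$:

1. Repeat $t$ times: let $v=-M^{-1}\nabla f(w_k)$ and access $S$ to add $v$ to $V_1$ and $P_SXv$ to $U$.
2. Let $d_k=-M^{-1}\nabla f(w_k)$. Project $d_k$ $K$-orthogonally onto $V_1$, and $H$-orthogonalize the result against $V_2$ to get $\bar d_k$.
3. Make a full access with $d_k,\bar d_k$. Add $d_k$ to $V_1$, both vectors to $V_2$, and $P_SXd_k,\ P_TXd_k,\ P_TX\bar d_k$ to $U$.
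4. Set $w_{k+1}=w_k+\beta_1d_k+\beta_2\bar d_k$, where $\beta_1,\beta_2$ minimize $f$.

Step 3 consists of two full Hessian-vector products, with the sums over $S$ and $T$ kept apart. Step 4 is the subproblem of Wang et al. [2015]. Unlike their method, Algorithm 1 stores its earlier products and needs to know $\Delta$.

### 3.1 Relations with Prior Works on Optimal Methods

The closest exact results are those of Lacotte and Pilanci [2019, 2020]. For a fixed Gaussian or orthogonal sketch, they find the optimal method among those with iterates in $w_0+H_S^{-1}\operatorname{span}\{\nabla f(w_j)\}$. They assume exact solves with the sketched Hessian $H_S$ and leave the optimum for refreshed sketches open. Their rates hold for general full-column-rank data. Ours concern one family of distributions, but they need no span assumption, allow changing subsets, and account for each inner product.

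Bollapragada et al. [2019] give upper bounds for subsampled Newton-CG. Arjevani and Shamir [2017] prove lower bounds for finite sums under structural assumptions on the updates. Knyazev and Lashuk [2007] show that old directions can be useless when preconditioners change adversarially. Lower bounds for arbitrary randomized methods that multiply by a single matrix appear in Braverman et al. [2020], Dereziński et al. [2026] and Shamir [2026]. To our knowledge, no earlier work gives an exact tradeoff between subset products and full products.

Our proof borrows several ideas. Describing the unobserved part of a random matrix after adaptive products follows Bolthausen [2014] and Braverman et al. [2020]. Comparing all methods with a Bayes-type estimate governed by a scalar recursion is in the spirit of Celentano et al. [2020]. Designing an optimal method for a random quadratic follows Pedregosa and Scieur [2020]. The new parts are the treatment of two levels of access and the potential in Lemma 3.

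## 4 Convergence

Write $E(w)=f(w)-\min f$.

**Theorem 1.** *Consider problem (1) with the data of Section 2.2. There is $c=c(\alpha,\tau,\lambda)\in(0,1]$ such that, for every $\epsilon\in(0,1)$ and every admissible method,*
$$E(w_k)\ge c\,E(0)\prod_{j<k}\big[(1-\epsilon)\rho(p_j,t_j)\big]\qquad\text{for all }k\ge1$$
*with probability tending to one. The convergence of the probability is uniform over methods with the same $p_{\min},\bar t,Q$.*

**Theorem 2.** *Consider the same problem and data. There is $c'=c'(\alpha,\tau,\lambda)$ such that, for fixed $p\in(0,1)$, $t\ge0$, $\epsilon>0$ and any $Q=o(n)$, Algorithm 1 satisfies*
$$E(w_k)\le c'E(0)\big[(1+\epsilon)\rho(p,t)\big]^k\qquad\text{for all }k\le Q$$
*with probability tending to one.*

Below, $o(\cdot)$ and $O(\cdot)$ are uniform over all steps and methods. We write $A\approx B$ if $\|A-B\|=o(1)$ in spectral norm.

### 4.1 The Unobserved Part of the Data

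Let $\mathcal T(m,r,\delta)$ be the matrix $t$ distribution on $\mathbb R^{m\times r}$, with density proportional to
$$\det(I+Z^TZ)^{-(m+r+\delta)/2}.$$
It is the law of $G(Y^TY)^{-1/2}$, where $G\in\mathbb R^{m\times r}$ and $Y\in\mathbb R^{(r+\delta)\times r}$ are independent standard Gaussian matrices [Dickey, 1967]. Thus $X\sim\mathcal T(l,n,\Delta)$.

The density is invariant under rotations on either side, and transposition gives $\mathcal T(r,m,\delta)$. By the Gaussian representation, deleting rows preserves the family and the parameter $\delta$. By transposition, so does deleting columns.

The singular values of an $m\times r$ standard Gaussian matrix lie within $\sqrt r+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$ [Davidson and Szarek, 2001]. Take $s=\Delta^{1/4}$. Each of the following statements then fails with probability $O(e^{-\sqrt\Delta/2})$:

- $\|X\|$ is bounded by a constant depending on $\alpha,\tau$. Hence $\|H\|,\|K\|,\|M\|$ are bounded in terms of $\alpha,\tau,\lambda$.
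- If $Z\sim\mathcal T(m,r,\delta)$ with $r=o(\Delta)$, $m=O(\Delta)$ and $\delta\ge\Delta$, then
$$Z^TZ\approx(m/\delta)I. \tag{9}$$

We apply (9) to conditional distributions, at most $O(\Delta)$ times. By a union bound, we may assume that all these events hold.

A **state** consists of subspaces $U\subset R\subset\mathbb R^l$ and $V_2\subset V_1\subset\mathbb R^n$, together with the value of $P_UX$. Put $\Pi_1=P_R-P_U$ and $\Pi_2=I-P_R$. The information about $X$ in a state is exactly
$$P_UX\text{ is given},\qquad\Pi_1XV_1=0,\qquad\Pi_2XV_2=0. \tag{10}$$
In particular, $XV_2\subset U$. In all our states $b$ is known, $U$ and $V_1$ have dimension $o(\Delta)$, and $\dim R=pl+o(\Delta)$ for the current rate $p$. We use (6) and (7) for every state.

We reveal further information by three types of steps. A superscript $+$ denotes a value after the step.

- **Type 1.** Choose $V_1^+\supset V_1$ and reveal $\Pi_1X$ on $V_1^+$. Let $\hat U$ be an orthonormal basis of $\Pi_1XV_1^+$.
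- **Type 2.** Choose $V_2\subset V_2^+\subset V_1$ and reveal $\Pi_2X$ on $V_2^+$. Let $\hat U$ be an orthonormal basis of $\Pi_2XV_2^+$.
- **Type 0.** Choose orthonormal columns $\hat U$ in the range of $\Pi_1$. If $V_1=V_2$, they may lie anywhere in $U^\perp$.

Each step then reveals $F=X^T\hat U$ and adds the columns of $\hat U$ to $U$ and $R$. The information again has the form (10), and
$$K^+=K+FF^T.$$
If $V_1=V_2$, then (10) does not depend on $R$ and $M$ does not depend on $p$. At such a moment we may change both freely.

Every revealed quantity is a linear function of $X$, selected using earlier answers. Condition on the random numbers of the method. By induction, the conditional density of $X$ is then its original density restricted to the affine space (10).

**Lemma 1.** *Let $[W_1,W']$ be a $K$-orthonormal basis of the $K$-orthogonal complement of $V_2$, with $V_1=V_2+\operatorname{range}W_1$. Conditionally on the state,*
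$$P_{U^\perp}X=AW_1^TK+(I+AA^T)^{1/2}ZW'^TK, \tag{11}$$
*where $A$ and $Z$ are independent and have columns in $R^\perp$ and $U^\perp$, respectively. In orthonormal coordinates on these spaces,*
$$A\sim\mathcal T(l-\dim R,\ \dim V_1-\dim V_2,\ \Delta+\dim R+\dim V_2),$$
$$Z\sim\mathcal T(l-\dim U,\ n-\dim V_1,\ \Delta+\dim U+\dim V_1).$$

*Proof.* By (10), the free variables are $A=\Pi_2XW_1$ and $B=P_{U^\perp}XW'$. Substitute $B=(I+AA^T)^{1/2}Z$. Then
$$\det(I+X^TX)=\det K\,\det(I+AA^T+BB^T)=\det K\,\det(I+AA^T)\det(I+ZZ^T).$$
The Jacobian is $\det(I+AA^T)^{(n-\dim V_1)/2}$. Hence the joint density is proportional to
$$\det(I+AA^T)^{-(l+\Delta+\dim V_1)/2}\det(I+ZZ^T)^{-(l+n+\Delta)/2},$$
which gives the stated laws. □

For a step of type $j\in\{1,2\}$, let $W$ be a $K$-orthonormal basis of the $K$-orthogonal complement of $V_j$ in $V_j^+$. We take $\hat U$ to be the orthonormal polar factor of $\Pi_jXW$.

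For a step of any type, let $\mathcal V$ be the span of $b$, $V_1^+$ and $X^TU$. It has dimension $o(\Delta)$. On $\mathcal V^\perp$, the matrices $K,K_1,K_2$ act as the identity, and $M$ acts as $(\lambda-1+\Omega_0)I$. Define
$$\mu_j^2=\frac{\sigma_j-\sigma_{j-1}}{1+\sigma_{j-1}},\qquad\zeta_j^2=\alpha(1+\mu_j^2).$$

**Lemma 2.** *There is a matrix $\Xi$ with orthonormal columns in $\mathcal V^\perp$ such that $F\approx F_0$, where*
$$F_0=\sqrt\alpha\,\Xi\quad\text{for type }0,\qquad F_0=\mu_jKW+\zeta_j\Xi\quad\text{for type }j=1,2.$$

*Proof.* Choose $W'$ so that it ends with an orthonormal basis of $\mathcal V^\perp$. Its other $o(\Delta)$ columns lie in $\mathcal V$. Suppose $\hat U$ is independent of $Z$, and split the rows of $Z^T\hat U$ accordingly. By (9), the small block has norm $o(1)$ and the large block has Gram matrix $\approx\alpha I$. Taking the polar factor of the large block gives
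$$KW'Z^T\hat U\approx\sqrt\alpha\,\Xi. \tag{12}$$

For type 0 we have $A^T\hat U=0$, so (11) and (12) prove the claim.

For type 2, let $W$ be the first columns of $W_1$. Then $\hat U$ depends only on $A$. By (9), $A^TA\approx\mu_2^2I$, and $\mu_2$ is bounded away from zero. Using $(I+AA^T)^{1/2}A=A(I+A^TA)^{1/2}$, we obtain
$$KW_1A^T\hat U\approx\mu_2KW,\qquad(I+AA^T)^{1/2}\hat U\approx\sqrt{1+\mu_2^2}\,\hat U.$$
Since $\|Z\|\le\|X\|$, the claim follows from (11) and (12).

For type 1, let $W$ be the first columns of $W'$. By (11), $\Pi_1X=(\Pi_1Z)W'^TK$. The matrix $\Pi_1Z$ has a matrix $t$ law with $pl+o(\Delta)$ rows and third parameter $\Delta+o(\Delta)$. The substitution in Lemma 1 gives
$$\Pi_1Z=\big[A',\ (I+A'A'^T)^{1/2}Z'\big],\qquad A'=\Pi_1XW.$$
Here $A'$ and $Z'$ are independent matrix $t$ variables, each with third parameter $\Delta+o(\Delta)$. Thus $A'^TA'\approx\mu_1^2I$, and the argument for type 2 applies with $A',Z'$ in place of $A,Z$. □

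### 4.2 The Effect of One Step

Define
$$\hat w=M^{-1}b\in\mathcal V,\qquad a_j=\hat w^TK_j\hat w,$$
so that $0\le a_1\le a_2$. For a step of type $j\in\{1,2\}$, put $z=W^TK\hat w$. Then
$$\|z\|^2=a_j-\min_{v\in V_j^+}\|\hat w-v\|_K^2\le a_j. \tag{13}$$
We need the constants
$$\theta_j=\frac{\theta}{1+(1-\theta)\sigma_{j-1}},\qquad\phi_j=\mu_j(1-\theta_j),\qquad c_j=\frac{\mu_j\theta_j}{\zeta_j},\qquad g=(1+\alpha)c_2^2 .$$
The potential is
$$\Phi=a_1+g(a_2-a_1).$$

**Lemma 3.** *Every step has $a_2^+=O(a_2)$. The following statements hold up to additive errors $o(a_2)$.*

*(a) A step of type 0 changes neither $a_1$ nor $a_2$.*

*(b) A step of type 1 decreases $a_1$ by $(1-qh)\|z\|^2$ and $\Phi$ by $(1-q)\|z\|^2$.*

*(c) A step of type 2 decreases $a_2-a_1$ by $\|z\|^2$ and does not change $\Phi$.*

*(d) If $\hat w\in V_1^+$ in a step of type 1, then $\|\hat w^+-v\|_{K^+}^2=a_1^+$ for some $v\in\operatorname{span}\{\hat w,Wz\}$.*

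*Proof.* We first assume $F=F_0$ and show that the statements are exact.

A step of type 0 adds $\alpha\Xi\Xi^T$ to $K,K_1,K_2$. Since $\Xi^T\hat w=0$, the vector $\hat w$ is unchanged and (a) follows.

Consider type $j\in\{1,2\}$, and omit the index of $\mu,\zeta,\phi,c$. For any $w$,
$$w^TK^+w=w^TKw+\|\mu W^TKw+\zeta\Xi^Tw\|^2 .$$
Shifting $w$ in the range of $W$ changes $W^TKw$ freely and leaves its other $K$-orthogonal coordinates fixed. Moreover,
$$\min_\eta\ \|\eta\|^2+\|\mu\eta+\zeta e\|^2=\alpha\|e\|^2. \tag{14}$$
Therefore (6) gives
$$K_j^+=K_j-KWW^TK+\alpha\Xi\Xi^T,\qquad
\begin{cases}K_2^+=K_2+F_0F_0^T&\text{if }j=1,\\ K_1^+=K_1+\alpha\Xi\Xi^T&\text{if }j=2.\end{cases} \tag{15}$$
In both cases,
$$M^+=M+\Omega_jF_0F_0^T-\omega_jKWW^TK+\alpha(\Omega_0-\Omega_j)\Xi\Xi^T.$$

We claim that
$$\hat w^+=\hat w-c\,\Xi z. \tag{16}$$
Equation (4) is equivalent to $\lambda-1+(1+\alpha)\Omega_0=\alpha\Omega_0/\theta$. Also, $F_0^T(\hat w-c\Xi z)=\phi z$. Hence
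$$M^+(\hat w-c\Xi z)-b=(\Omega_j\mu\phi-\omega_j)KWz+\Big[\Omega_j\zeta\phi-c\alpha\Big(\frac{\Omega_0}\theta-\Omega_j\Big)\Big]\Xi z.$$
The definitions give
$$\Omega_j(1+\mu\phi)=\Omega_{j-1}=\theta_j\Omega_0/\theta .$$
The first equality makes the coefficient of $KWz$ zero. Since $c\zeta=\mu-\phi=\mu\theta_j$, the coefficient of $\Xi z$ multiplied by $\zeta$ equals
$$\alpha\mu\big[\Omega_j(1+\mu\phi)-\theta_j\Omega_0/\theta\big]=0.$$
This proves (16).

For type 2, substituting (16) in (15) gives
$$a_1^+=a_1+g\|z\|^2,\qquad a_2^+=a_2-(1-g)\|z\|^2,$$
which proves (c). For type 1, it gives
$$a_1^+=a_1-\big(1-(1+\alpha)c_1^2\big)\|z\|^2,\qquad a_2^+=a_2+(c_1^2+\phi_1^2)\|z\|^2 .$$
By (5), $(1+\alpha)c_1^2=\chi\sigma_1/(1+\sigma_1)=qh$. The increase of $a_2-a_1$ is $\|z\|^2$ times
$$1+\phi_1^2-\alpha c_1^2=\frac{(1+\mu_1\phi_1)^2}{1+\sigma_1}.$$
Since $\theta_2=\theta/(1+\mu_1\phi_1)$, we have
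$$g\,\frac{(1+\mu_1\phi_1)^2}{1+\sigma_1}=\chi\frac{\tau-\sigma_1}{(1+\tau)(1+\sigma_1)}=q-qh .$$
Thus $\Phi$ changes by $[-(1-qh)+(q-qh)]\|z\|^2$, which proves (b).

In (d), $\|z\|^2=a_1$, so $a_1^+=(1+\alpha)c^2\|z\|^2$. For $v=\hat w-\gamma Wz$,
$$\|\hat w^+-v\|_{K^+}^2=\big(c^2+\gamma^2+(\mu\gamma-\zeta c)^2\big)\|z\|^2.$$
By (14), the minimum over $\gamma$ is $a_1^+$.

It remains to replace $F_0$ by $F$. The two versions of $K^+$ differ by $o(1)$, and both are at least $I$. Their quadratic forms therefore agree within a factor $1+o(1)$. By (6), the same holds for $K_1^+$ and $K_2^+$.

Both $F^T$ and $F_0^T$ vanish on the old space $V_2$. Hence the two versions of $M^+$ differ by a matrix of norm $o(1)$ that vanishes on $V_2$. The vector (16) is within $O(\sqrt{a_2})$ of $V_2$, and $M^+\succeq\lambda I$. The true $\hat w^+$ thus differs from (16) by $o(\sqrt{a_2})$. Each squared distance computed above is $O(a_2)$, so it changes by $o(a_2)$. □

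### 4.3 Proof of Theorem 1

We answer the requests of the method by steps that reveal at least what it asks for. Initially, $U$ is the span of its initial vectors and $V_1=V_2=\{0\}$.

Each iteration starts with $V_1=V_2$, so we may set $R=U+\mathbb R^{S_k}$ and $p=p_k$.

- For an access to $S_k$, a step of type 1 adds the submitted vectors $v$ to $V_1$. A step of type 0 then puts the submitted vectors $u$ in $U$.
- For the full access, we take a step of type 1, a step of type 2 with $V_2^+=V_1$, and a step of type 0.

By (10), the resulting states determine all answers. The iteration ends with $V_1=V_2$. Throughout, $\dim V_1\le Q$ and $\dim U\le3Q$.

Let $a=a^{(k)}$ be the common value of $a_1,a_2,\Phi$ at the start of iteration $k$. The iteration has at most $2\bar t+3$ steps, so the errors in Lemma 3 sum to $o(a)$. Let $z_0,\dots,z_{t_k}$ belong to its steps of type 1, and put
$$J_i=\|z_0\|^2+\dots+\|z_i\|^2,\qquad J_{-1}=0.$$
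By (13) and Lemma 3(a,b), $\|z_i\|^2\le a-(1-qh)J_{i-1}+o(a)$. That is,
$$J_i\le a+qhJ_{i-1}+o(a). \tag{17}$$
Hence $J_{t_k}\le a\sum_{i=0}^{t_k}(qh)^i+o(a)$. Following $\Phi$ through the iteration gives
$$a^{(k+1)}=a-(1-q)J_{t_k}+o(a)\ge\big(\rho(p_k,t_k)-o(1)\big)a^{(k)}. \tag{18}$$
Because $\rho\ge q^{\bar t+1}$, the last factor is at least $(1-\epsilon)\rho(p_k,t_k)$ for large $\Delta$.

Next we relate $a^{(k)}$ to the output. For each $k$, consider stopping the method at $w_k$ and adding one iteration with $t=0$ that submits only $w_k$. By (18), its final value $a'$ is at least $(q-o(1))a^{(k)}$. In this final state $w_k\in V_2$, so (8) gives $\nabla f(w_k)=M(w_k-\hat w)$. Therefore
$$a'\le\|K\|\,\|w_k-\hat w\|^2\le\frac{\|K\|}{\lambda^2}\|\nabla f(w_k)\|^2\le\frac{2\|K\|\|H\|}{\lambda^2}E(w_k).$$
In the initial state,
$$a^{(0)}\ge\frac{\|b\|^2}{\|M\|^2}\ge\frac{2\lambda E(0)}{\|M\|^2}.$$
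These two inequalities and (18) prove the theorem. □

### 4.4 Proof of Theorem 2

In Algorithm 1, $U$ is the sum of a subspace of $\mathbb R^S$ and a subspace of $\mathbb R^T$. With $R=U+\mathbb R^S$, an iteration consists of $t+1$ steps of type 1 and one step of type 2.

We first show that $w_k$ minimizes $f$ on $V_2$. Suppose this holds at iteration $k$. For $v\in V_2$, (8) gives
$$v^THd_k=v^TMd_k=-v^T\nabla f(w_k)=0.$$
Both new directions are thus $H$-orthogonal to $V_2$. Step 4 therefore minimizes $f$ on the enlarged space, which completes the induction.

By (8), every step of type 1 submits $\hat w-w_k$. Hence $\hat w\in V_1^+$, and (13) gives $\|z\|^2=a_1$.

In the last such step, $\hat w=w_k+d_k$, and $Wz$ is $d_k$ minus its $K$-orthogonal projection onto $V_1$. Both vectors belong to $V_2+\operatorname{span}\{d_k,\bar d_k\}$. Let $a$ be the value of $a_2$ at the start of the iteration. By Lemma 3(d) and (13), the following step of type 2 has $\|z\|^2=a_2-a_1+o(a)$. By Lemma 3(c), the iteration ends with
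$$a_2-a_1=o(a). \tag{19}$$

Suppose an iteration starts with $a_1=a-o(a)$, as the first one does. Then (17) holds with equality, so the iteration ends with $\Phi=(\rho(p,t)+o(1))a$. By (19), the final values of $a_1$ and $a_2$ are also $(\rho(p,t)+o(1))a$. Since $\rho(p,t)>0$, the assumption holds for the next iteration. The error in (19) does not depend on the gap at the start of the iteration, so it does not accumulate. Thus, after $k$ iterations,
$$a_2\le[(1+\epsilon)\rho(p,t)]^ka^{(0)}.$$

Finally, let $v$ be the $K$-orthogonal projection of $\hat w$ onto $V_2$. Then
$$E(w_k)\le E(v)\le\frac{\|M(v-\hat w)\|^2}{2\lambda}\le\frac{\|M\|^2a_2}{2\lambda}.$$
Together with $a^{(0)}\le2\|K\|\|H\|E(0)/\lambda^2$, this proves the theorem. □

Theorem 1 permits any sequence of subsets, while Theorem 2 uses only one. On these data, therefore, redrawing the subset does not improve the optimal factor. Neither does selecting it adaptively or using more than two directions in a full access.

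## 5 Examples: Logistic Regression and l2-loss SVM

Let $\xi(s)$ be $\log(1+e^{-s})$ or $\max(0,1-s)^2$. Take each $x_i$ of Section 2.2 once with each label, and add one known instance $\eta e_1$ with label $+1$. With $C'=C/(2l+1)$, the objective is
$$F_\eta(w)=\tfrac12w^Tw+C'\Big(\xi(\eta e_1^Tw)+\sum_{i=1}^l\big[\xi(w^Tx_i)+\xi(-w^Tx_i)\big]\Big).$$
Choose $C$ so that $2C'\xi''(0)=1/\lambda$. Here $S_k$ denotes the indices $i$ for which at least one copy is sampled.

**Corollary 1.** *If $\eta=\eta(\Delta)>0$ is sufficiently small, then Theorem 1 holds for $F_\eta$ with $c/2$ in place of $c$.*

*Proof.* Put $f_\eta(w)=\lambda\eta^{-2}(F_\eta(\eta w)-F_\eta(0))$. By Taylor's theorem, $f_\eta\to f$ as $\eta\to0$, uniformly for bounded $w$ and $X$. Here $f$ is (1) with $y=0$ and $b_0=-\lambda C'\xi'(0)e_1\ne0$.

Dividing the outputs of a method for $F_\eta$ by $\eta$ gives an admissible method for $f$. Both $f_\eta$ and $f$ are $\lambda$-strongly convex, vanish at zero, and have gradient $-b_0$ there. They are therefore positive outside the ball of radius $2\|b_0\|/\lambda$, and the claim is immediate for outputs outside it.

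Inside the ball, the two optimality gaps differ by at most $2\sup|f_\eta-f|$. For fixed $\Delta$ and bounded $X$, the bound in Theorem 1 exceeds a positive number independent of $\eta$ and of the method. A sufficiently small $\eta$ gives the claim. □

## 6 Selecting the Sampling Rate and the Number of CG Steps

Following Wang et al. [2015], we measure cost by data accesses. An iteration reads the equivalent of $1+pt$ copies of the data. Since $\rho(p,0)=q$, the best method using only full accesses has factor $q$. The optimal speedup over that method is
$$s(p,t)=\frac{\log\rho(p,t)}{(1+pt)\log q}.$$
By Theorem 1, varying $p_k$ and $t_k$ adaptively cannot give an asymptotic speedup above the supremum of $s$ over the permitted values. Define
$$\bar s(p,t)=\frac{1+h+\dots+h^t}{1+pt},$$
which depends on neither $\lambda$ nor $\alpha$.

**Theorem 3.** *For the model of Section 2, the following statements hold.*

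*(a) We have $s(p,t)\le\bar s(p,t)\le1+\tau$. For fixed $p,t,\tau$, we have $s\to\bar s$ as $q\to1$. This limit is reached by taking $n=l$ and $\lambda\to0$.*

*(b) For $t\ge1$, we have $\bar s(p,t)\le1$ for all $p\in(0,1)$ if and only if $t\ge1+2\tau$.*

*(c) Let $\gamma=\max_{u>0}(1-e^{-u})/\sqrt u\approx0.638$, attained at $u_0\approx1.256$. As $\tau\to\infty$,*
$$\sup_{p,t}\bar s(p,t)=\big(\gamma/2+o(1)\big)\sqrt\tau .$$
*The choice $t=\lceil\sqrt{u_0\tau}\,\rceil$ and $p=1/t$ attains this value asymptotically.*

*Proof.* (a) Let $N\in\{1,\dots,t+1\}$ be a random variable with $\Pr(N>i)=h^i$ for $0\le i\le t$. By (2) and Jensen's inequality,
$$\rho(p,t)=\mathbb E\,q^N\ge q^{\mathbb EN},\qquad\mathbb EN=1+h+\dots+h^t .$$
This gives $s\le\bar s$, and differentiation at $q=1$ gives the limit. The bound $\bar s\le1+\tau$ follows from $h^i\le p(1+\tau)$ for $i\ge1$. If $n=l$, then $\nu_1=\nu_2$, so $\kappa\to\infty$ as $\lambda\to0$.

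(b) Since $p=h/(1+\tau(1-h))$, the inequality $\bar s\le1$ is equivalent to
$$\tau\le\sum_{i=0}^{t-1}\frac{1-h^i}{1-h^t}.$$
By concavity in $i$, the $i$th term is at least $i/t$. It tends to $i/t$ as $h\to1$. The infimum of the right-hand side is therefore $(t-1)/2$.

(c) Put $r=(1-h)/h=(1-p)/(p(1+\tau))$. Then
$$\sum_{i=1}^th^i=\frac{1-(1+r)^{-t}}r\le\frac{1-e^{-tr}}r\le\gamma\sqrt{t/r}.$$
Using $2\sqrt{pt}\le1+pt$, we obtain
$$\bar s\le1+\frac\gamma2\sqrt{\frac{1+\tau}{1-p}}.$$
We apply this bound for $p\le\tau^{-1/4}$. For larger $p$ we use $\bar s\le(1+t)/(1+pt)\le1/p$.

For the stated choice of $p$ and $t$, we have $r\to0$ and $tr\to u_0$. The sum is then asymptotic to $\gamma\sqrt\tau$, and the cost is $1+pt=2$. □

For example, take the setting $p=5\%$ and $\mathrm{CG}_{\max}=10$ of Wang et al. [2015], and suppose that all ten steps are used. If $\tau\le8.5$, then $h\le1/3$ and $\bar s<1$. On such data, no choice of directions makes this setting as fast as the best full-Hessian method. For strongly redundant and ill-conditioned data, part (c) instead recommends equal effort on the subset and on the whole set.

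We can also compare with the factor $\rho_H=\frac{n(1-p)}{p(l-n)}$ that Lacotte and Pilanci [2020] obtain for a fixed orthogonal sketch with $n<pl$. For every $t$,
$$\rho(p,t)\ge\frac{q(1-h)}{1-qh}.$$
Let $\lambda\to0$ and then $\tau\to\infty$, with $n/l$ fixed. We get $1-q\sim(l-n)/(n\tau)$ and $1-h\sim(1-p)/(p\tau)$, so the right-hand side tends to $\rho_H/(1+\rho_H)$. Thus an admissible method with sampling rate $p$ cannot guarantee a factor below $\rho_H/(1+\rho_H)$ for all Gaussian covariances and all $\lambda>0$, even with changing subsets.

## 7 Conclusions

For least squares on Gaussian data with inverse-Wishart covariance, we have found the optimal asymptotic convergence factor of admissible subsampled methods. The two-dimensional subproblem of Wang et al. [2015] suffices to attain it when the directions are chosen as in Algorithm 1. The possible saving in data accesses is bounded in terms of $l/\Delta$ alone, and too many inner steps remove it entirely.

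The lower bound is also a worst-case bound for any class of problems containing these data. The matching upper bound is proved only for least squares under this distribution. We have not determined the rate of the particular choice $\bar d_k=d_{k-1}$, or the optimal cost of methods that use several subsets between two full accesses.

## References

Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. In *ICML*, 2017.

R. Bollapragada, R. H. Byrd, and J. Nocedal. Exact and inexact subsampled Newton methods for optimization. *IMA Journal of Numerical Analysis*, 39, 2019.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325, 2014.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

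R. H. Byrd, G. M. Chin, W. Neveitt, and J. Nocedal. On the use of stochastic Hessian information in optimization methods for machine learning. *SIAM Journal on Optimization*, 21, 2011.

M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. In *COLT*, 2020.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

J. M. Dickey. Matricvariate generalizations of the multivariate $t$ distribution and the inverted multivariate $t$ distribution. *Annals of Mathematical Statistics*, 38, 1967.

A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 29, 2007.

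J. Lacotte and M. Pilanci. Faster least squares optimization. arXiv:1911.02675, 2019.

J. Lacotte and M. Pilanci. Optimal randomized first-order methods for least-squares problems. In *ICML*, 2020.

J. Martens. Deep learning via Hessian-free optimization. In *ICML*, 2010.

F. Pedregosa and D. Scieur. Acceleration through spectral density estimation. In *ICML*, 2020.

O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. *Annals of Statistics*, 8, 1980.

C.-C. Wang, C.-H. Huang, and C.-J. Lin. Subsampled Hessian Newton methods for supervised learning. *Neural Computation*, 27, 2015.
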